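# How many posterior expectations does a logically coherent three-way test need?

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper asks how much of the posterior a simultaneous three-way test must consult. The parameter takes $n$ values. The test must be logically coherent at every posterior, and must accept hypotheses whose probability is close enough to 1. Each hypothesis is decided by an arbitrary rule applied to its own list of posterior expectations, fixed in advance. First, lower bounds are proved. Some hypothesis needs $n-1$ expectations, that is, the whole posterior. Some one-sided hypothesis needs $\lceil\log_2 n\rceil$, and some union of at most $k\le n$ intervals needs order $k\log(2n/k)$. Second, a single test is shown to attain the first two bounds exactly and the third up to a constant factor. As an application, a prior-free loss that yields such a test needs $n$ actions for some hypothesis, and $n+2$ actions suffice to yield a test based on a highest posterior density set.

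## 1 Introduction

A three-way test may accept a hypothesis, reject it, or leave it undecided. When many hypotheses are tested together, the verdicts should not contradict one another (Esteves et al., 2016).

Reimann et al. (2022) obtain two results on whether Bayes tests can meet this demand. An error-wise constant (EC) loss leads to comparing the posterior probability of each hypothesis with two cutoffs. With three or more parameter values, this test is incoherent for some prior (their Theorem 3.4). The loss they propose for the Generalized Full Bayesian Significance Test (GFBST) always gives coherent verdicts (their Theorem 4.2), but it is built from the entire posterior density. Thus one posterior probability is too little, and the whole posterior is enough. This paper determines what happens in between.

Let $\Theta=\{1,\dots,n\}$ with $n\ge2$, and let every $H\subseteq\Theta$ be a hypothesis. Fix data with positive likelihood. As the prior varies, the posterior $p$ ranges over the set $\Delta$ of distributions on $\Theta$ with full support. A *simultaneous test* gives a verdict for each $H$ and each $p\in\Delta$. The set of posteriors at which it accepts $H$ is written $POS(H)$.

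**Definition 1.1 (Logical coherence).** A test is *coherent* if, at every $p\in\Delta$:

1. $\Theta$ is accepted;
2. $H\cap H'$ is accepted if and only if both $H$ and $H'$ are accepted;
3. $H$ is rejected if and only if $H^c$ is accepted.

A test can be coherent by never deciding on a nontrivial hypothesis. The next condition excludes this.

**Definition 1.2 (Decisiveness).** A test is *decisive* if there is an $\epsilon\in(0,1)$ such that $H$ is accepted whenever $p(H)>1-\epsilon$.

The constant $\epsilon$ may be arbitrarily small and may depend on $n$. No bound below involves it.

**Example 1.3 (Decisive Bayes tests).** Suppose that the loss does not depend on $p$ and that, for each $\theta\in H$, accepting $H$ costs strictly less than any other action. Since $\Theta$ is finite, every Bayes test is decisive. This covers the EC losses and the proper losses of Reimann et al.

Their GFBST loss, with counting measure, also gives a decisive test. It accepts $H\ne\Theta$ when $\{\theta:p(\theta)\le\max_{H^c}p\}$ has probability below a constant $\kappa\in(0,1)$. This happens whenever $p(H^c)<\kappa/n$.

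The information that a test uses is measured as follows.

**Definition 1.4 (Rank).** The *rank* of $H$ under a test, $\operatorname{rk}(H)$, is the least $d$ for which there are $g_1,\dots,g_d:\Theta\to\mathbb R$ and $B\subseteq\mathbb R^d$ such that
$$POS(H)=\{p\in\Delta:(E_p\,g_1,\dots,E_p\,g_d)\in B\}.$$

The functions $g_i$ and the set $B$ may depend on $H$, on the data and on the likelihood, but not on $p$. The set $B$ need not even be measurable. Under an EC test all ranks are at most 1, and under any rule based on the posterior mean and variance they are at most 2. No rank exceeds $n-1$, since $n-1$ probabilities determine $p$. A lower bound on the rank also bounds the number of expectations needed for the full three-way verdict.

Besides Reimann et al., the closest earlier work concerns the lottery paradox. Dietrich and List (2018, 2021) and Wang and Kim (2023) prove impossibility theorems for rules in which the verdict on $H$ depends only on the probability of $H$. They allow general families of hypotheses and use conditions weaker than decisiveness, but their rules have rank at most 1.

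Counting the summaries that determine a decision is the idea behind elicitation complexity (Lambert et al., 2008; Frongillo and Kash, 2021). There the decision rule is given, whereas here the bounds must hold for all coherent decisive tests. If all hypotheses had to share one list of functions, Radon's theorem would show at once that $n-1$ are needed. The difficulty is that each of the $2^n$ hypotheses chooses its own list.

Section 2 recalls region-based tests and bounds the ranks of two examples. Section 3 states the lower bounds and their consequences for loss functions. Section 4 gives procedures that attain the bounds. All proofs are in the Appendix.

## 2 Region-based tests and their ranks

A test is coherent if and only if there are nonempty sets $R(p)\subseteq\Theta$ such that $H$ is accepted exactly when $R(p)\subseteq H$ and rejected exactly when $R(p)\cap H=\emptyset$ (Esteves et al., 2016). The region $R(p)$ is the intersection of the accepted hypotheses. If it is always a highest posterior density set, the test is a GFBST in the sense of Reimann et al.

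**Example 2.1 (A GFBST with a fixed density level).** Let $0<\alpha\le1/n$ and $R(p)=\{\theta:p(\theta)\ge\alpha\}$. This is essentially the acceptance rule of Levi (1967). It is coherent, and it is decisive with $\epsilon=\alpha$. It accepts $H$ exactly when $p(\theta)<\alpha$ for every $\theta\notin H$. Hence $\operatorname{rk}(H)\le n-|H|$.

**Example 2.2 (The posterior median).** Let $R(p)$ contain only the smallest median of $p$. This test is coherent, and each one-sided hypothesis $\{1,\dots,i\}$, $i<n$, has rank 1. For $n\ge3$ it is not decisive, since it can accept $\{2\}$ while $p(2)$ is arbitrarily small.

The next section shows that decisive tests cannot keep ranks this small.

## 3 The relation between logical coherence and rank

The first result says that no nontrivial bound on the rank can hold for all hypotheses.

**Theorem 3.1.** *Let a test be coherent and decisive. For every nonempty $S\subseteq\Theta$ there is a $T\subseteq S$ such that*
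$$H\cap S=T\quad\Longrightarrow\quad \operatorname{rk}(H)\ge|S|-1 .$$
*Consequently:*

1. *some hypothesis has rank $n-1$;*
2. *the hypotheses of rank at most $d$ have Vapnik–Chervonenkis (VC) dimension at most $d+1$, and there are at most $\sum_{i=0}^{d+1}\binom ni$ of them.*

For $n\ge3$, item 1 rules out decisive tests in which all ranks are at most 1. This recovers the impossibility theorem for EC tests on finite $\Theta$. It also rules out every list of up to $n-2$ expectations per hypothesis, however the lists are chosen and used.

Item 2 shows that large ranks are typical. By Hoeffding's inequality, for $t\ge0$ the fraction of hypotheses with rank at most $n/2-t-1$ is at most $e^{-2t^2/n}$. The count is sharp up to a shift of $d$ by one, because in Example 2.1 at least $\sum_{i=0}^{d}\binom ni$ hypotheses have rank at most $d$.

One might still hope that simple hypotheses can be cheap. One-sided hypotheses have VC dimension at most 1, so Theorem 3.1 places no restriction on them. They face a second obstruction.

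**Theorem 3.2.** *Let a test be coherent and decisive. If $\emptyset\ne H_1\subsetneq\dots\subsetneq H_m\ne\Theta$ all have rank at most $d$, then $m\le2^d-1$. In particular, some hypothesis $\{1,\dots,i\}$ has rank at least $\lceil\log_2n\rceil$.*

The two obstructions can be combined. Below, an *interval* is a set of consecutive integers.

**Theorem 3.3.** *Let a test be coherent and decisive, and let $1\le k\le n$. Some union of at most $k$ intervals has rank greater than $\frac k4\log_2(2n/k)-1$.*

Since the bound $2^d-1$ does not involve $n$, it extends to a continuous parameter.

**Corollary 3.4.** *Consider a test of the Borel subsets of $\mathbb R$ that is coherent on a class $\mathcal P$ of posteriors. Suppose that, for every finite partition of $\mathbb R$ into nondegenerate intervals, one can choose a distribution on each cell so that:*

- *all their mixtures with positive weights belong to $\mathcal P$;*
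- *the test is decisive on these mixtures, with $\epsilon$ allowed to depend on the partition.*

*Then there are at most $2^d-1$ values of $t$ for which acceptance of "$\theta\le t$" is determined on $\mathcal P$ by $d$ posterior expectations. For all but countably many $t$, no finite list of expectations determines it.*

Theorem 3.1 also limits two natural ways of repairing the EC loss. One is to offer more actions, such as several ways of remaining undecided. The other is to let the constants of the loss vary with the posterior.

**Corollary 3.5.** *Let $\Theta=\{1,\dots,n\}$. Give each $H$ a finite set of actions $\mathcal A_H$, each of which reports one of the three verdicts. Break ties in expected loss by a fixed order on $\mathcal A_H$. Suppose that the resulting Bayes test is coherent and decisive.*

1. *If the loss does not depend on $p$, then $|\mathcal A_H|\ge n$ for some $H$.*
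2. *If each $H$ has an EC loss whose constants are arbitrary functions of $p(H)$ and of $d$ further posterior expectations, then $d\ge n-2$.*

## 4 Coherent procedures that attain the bounds

The following test applies a probability cutoff recursively. Halving a set of labels in this way is familiar from tree reductions in classification (see Beygelzimer et al., 2009).

**Definition 4.1 (Bisection test).** Split $\Theta$ into a left and a right interval whose sizes differ by at most one. Repeat within each half until only singletons remain, and call all these intervals, including $\Theta$, *nodes*. Fix $0<\alpha\le1/2$. Keep $\Theta$, and keep a half $J$ of a kept node $I$ when $p(J)\ge\alpha\,p(I)$. The *bisection test* is based on the region $R(p)=\{\theta:\{\theta\}\text{ is kept}\}$.

**Theorem 4.2.** *The bisection test is coherent and decisive. Its full three-way verdict on $H$ is determined by a fixed list of posterior probabilities whose length is at most:*

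1. *$n-1$, for every $H$;*
2. *$\lceil\log_2n\rceil$, if $H=\{1,\dots,i\}$;*
3. *$4k\log_2(2n/k)$, if $H$ is a union of at most $k$ intervals and $1\le k\le n$.*

Thus one test is exactly optimal for arbitrary hypotheses and for one-sided hypotheses. The same test is optimal up to a constant factor for every $k$ at once.

Item 1 of Corollary 3.5 is also sharp. Take $\mathcal A_H=\Theta$, use the 0–1 loss, break ties by the order of $\Theta$, and accept or reject $H$ according to whether the chosen point lies in $H$. This test is coherent and decisive, but it is never undecided. Two more actions give the GFBST of Example 2.1.

**Definition 4.3 (Witness loss).** Let $0<\alpha<1/n$ and $\gamma=1-n\alpha$. For $\emptyset\ne H\ne\Theta$, the *witness loss* has $n+2$ actions:

| action | loss at $\theta$ |
|---|---|
| accept | $\lvert H\rvert\,\mathbb I(\theta\notin H)$ |
| undecided, citing $j\notin H$ | $\lvert H\rvert\,\mathbb I(\theta\notin H)+\gamma\,(\alpha-\mathbb I(\theta=j))$ |
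| undecided, citing $j\in H$ | $\lvert H^c\rvert\,\mathbb I(\theta\in H)+\gamma\,(\alpha-\mathbb I(\theta=j))$ |
| reject | $\lvert H^c\rvert\,\mathbb I(\theta\in H)$ |

The hypothesis $\Theta$ is always accepted and $\emptyset$ is always rejected.

An undecided action leans toward one verdict and names a value $j$ that stands in its way. It pays a fee $\gamma\alpha$ and earns a rebate $\gamma$ if $j$ is the true value.

**Theorem 4.4.** *If ties are broken in favor of undecided actions, the Bayes test against the witness loss is the GFBST of Example 2.1, at every $p\in\Delta$.*

The GFBST loss, like its two-way predecessor in Madruga et al. (2001), changes with the prior and the data. The witness loss depends on neither. Thulin (2014) removes such dependence for tests based on central credible intervals. Note that Theorem 4.4 fixes the density level of the region, whereas the GFBST loss fixes its credibility.

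## 5 Final remarks

A decisive test that is coherent at every posterior must use the whole posterior for some hypothesis, and about half of its coordinates or more for most hypotheses. For ordered hypotheses the cost is smaller, but it still grows without bound. The dependence of the loss on the posterior can be traded for additional actions, and about $n$ of them are then necessary and sufficient.

Two questions are not settled here. First, the lower bounds concern lists fixed in advance. If expectations may be chosen one after another, then $\lceil\log_2n\rceil$ probabilities decide every hypothesis: move to a most probable half at each node. No lower bound is proved for this adaptive setting. Second, the count in Theorem 3.1 is shown to be nearly sharp only for acceptance. The full three-way verdict on a typical hypothesis might need more than $(1/2+o(1))n$ expectations.

## A Proofs

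Through the proof of Theorem 3.3, fix a coherent test that is decisive with constant $\epsilon$. Coherence implies that $\emptyset$ is never accepted and that supersets of accepted hypotheses are accepted.

For each $H$, choose $\operatorname{rk}(H)$ functions as in Definition 1.4. Let $V_H\subseteq\mathbb R^\Theta$ be spanned by them and the constant function. Then $\dim V_H\le\operatorname{rk}(H)+1$, and $V_\emptyset$ and $V_\Theta$ consist of the constants. If $p,q\in\Delta$ and $q-p\in V_H^\perp$, then $H$ is accepted at $p$ if and only if it is accepted at $q$.

For disjoint $T,F\subseteq\Theta$, define
$$V(T,F)=\bigcap_{H:\ T\subseteq H\subseteq F^c}V_H .$$
This space contains the constants, and it grows when $T$ and $F$ grow. The first lemma shows that coherence forces different hypotheses to share their summaries.

**Lemma A.1.** *Let $T\subseteq S\subseteq\Theta$, and let $p,q\in\Delta$ both give $S$ probability greater than $1-\epsilon$. If $q-p\perp V(T,S\setminus T)$, then $T$ is accepted at $p$ if and only if it is accepted at $q$.*

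*Proof.* The set $O=\{p'\in\Delta:p'(S)>1-\epsilon\}$ is convex, and it is open in the hyperplane of vectors with sum 1. The hypothesis $S$ is accepted throughout $O$. Let $H_1,\dots,H_m$ be the hypotheses with $H_i\cap S=T$. By coherence, at each point of $O$, $H_i$ is accepted if and only if $T$ is.

Since $V(T,S\setminus T)^\perp=\sum_iV_{H_i}^\perp$, write $q-p=w_1+\dots+w_m$ with $w_i\in V_{H_i}^\perp$. The coordinates of each $w_i$ sum to zero. Walk from $p$ to $q$ by taking the steps $w_1/N,\dots,w_m/N$ and repeating this cycle $N$ times. Every point visited is within $\sum_i\|w_i\|/N$ of the segment $[p,q]$, which is a compact subset of $O$. For large $N$ the walk therefore stays in $O$. A step $w_i/N$ does not change whether $H_i$ is accepted, so it does not change whether $T$ is accepted. ∎

**Lemma A.2.** *Let $c\ge1$ and $T_1\subseteq\dots\subseteq T_c\subseteq S$. For $\theta\in S$, let $\lambda(\theta)=|\{r:\theta\in T_r\}|$. Then $W=\sum_{r=1}^cV(T_r,S\setminus T_r)$ contains a function $v$ with $(-1)^{\lambda(\theta)}v(\theta)>0$ for all $\theta\in S$.*

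*Proof.* Let $\nu(p)$ be the number of $r\in\{1,\dots,c\}$ for which $T_r$ is accepted at $p$. First observe that
$$p(S)>1-\epsilon\quad\Longrightarrow\quad p(\{\theta\in S:\lambda(\theta)=\nu(p)\})\ge\epsilon. \tag{1}$$
Indeed, put $T_0=\emptyset$ and $T_{c+1}=S$, and let $j\ge1$ be the first index for which $T_j$ is accepted. Then $\nu(p)=c+1-j$, and the set in (1) is $T_j\setminus T_{j-1}$. If its probability were below $\epsilon$, its complement would be accepted. Intersecting that complement with $T_j$ would show that $T_{j-1}$ is accepted, a contradiction.

Let $S^+$ and $S^-$ be the parts of $S$ on which $\lambda$ is even and odd. If one of them is empty, a constant $v$ works. Otherwise, view each distribution $a$ on $\Theta$ as the linear functional $v\mapsto E_av$ on $W$. The distributions concentrated on $S^+$, and those concentrated on $S^-$, give two polytopes in the dual of $W$. If these are disjoint, some $v\in W$ separates them strictly. Subtracting a constant from $v$ then gives the required signs.

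Suppose instead that the polytopes meet. Then there are distributions $a$ on $S^+$ and $b$ on $S^-$ with $b-a\perp W$. With $u$ uniform on $\Theta$, put
$$p=(1-\epsilon/2)\,a+(\epsilon/2)\,u,\qquad q=(1-\epsilon/2)\,b+(\epsilon/2)\,u .$$
Both lie in $\Delta$ and give $S$ probability above $1-\epsilon$. Since $p(S^-)<\epsilon$ and $q(S^+)<\epsilon$, (1) shows that $\nu(p)$ is even and $\nu(q)$ is odd. But $q-p\perp W$, so Lemma A.1 gives $\nu(p)=\nu(q)$, a contradiction. ∎

The next lemma uses the Poincaré–Miranda theorem (see Kulpa, 1997): a continuous $f:[-1,1]^s\to\mathbb R^s$ has a zero if, for every $i$, $f_i\le0$ on the face $y_i=-1$ and $f_i\ge0$ on the face $y_i=1$. Chase et al. (2023) use that theorem to relate VC dimension to replicability. Interpolating along chains of sign vectors is a standard device in topological combinatorics (Matoušek, 2003).

**Lemma A.3.** *Let $S_1,\dots,S_c\subseteq\Theta$ be disjoint and nonempty, with union $S$. There are sets $T_1,\dots,T_c$ with $S_1\cup\dots\cup S_{r-1}\subseteq T_r\subseteq S_1\cup\dots\cup S_r$ such that*
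$$\dim\sum_{r=1}^cV(T_r,S\setminus T_r)\ \ge\ |S| .$$

*Proof.* For $\rho\in\{-1,0,1\}^S$ with support $Z_\rho$, define
$$T_r(\rho)=\big(Z_\rho\cap(S_1\cup\dots\cup S_{r-1})\big)\cup\{\theta\in S_r:\rho_\theta=(-1)^{c-r+1}\},$$
$$W_\rho=\sum_{r=1}^cV\big(T_r(\rho),\,Z_\rho\setminus T_r(\rho)\big).$$
The sets $T_r(\rho)$ increase with $r$. A point $\theta\in S_r\cap Z_\rho$ lies in $c-r+1$ of them if $\rho_\theta=(-1)^{c-r+1}$, and in $c-r$ of them otherwise. By Lemma A.2, applied to $Z_\rho$, there is a $v_\rho\in W_\rho$ with $\rho_\theta\,v_\rho(\theta)>0$ for all $\theta\in Z_\rho$. For $\rho=0$, take $v_\rho=0$.

If $\sigma\in\{-1,1\}^S$ agrees with $\rho$ on $Z_\rho$, then $T_r(\rho)=T_r(\sigma)\cap Z_\rho$. Hence
$$W_\rho\subseteq W_\sigma. \tag{2}$$

For $y\in[-1,1]^S$ and $0<t<1$, let $\rho(y,t)_\theta=\operatorname{sign}(y_\theta)\,\mathbb I(|y_\theta|>t)$. Define
$$f(y)=\int_0^1v_{\rho(y,t)}\big|_S\,dt\ \in\ \mathbb R^S .$$
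The integrand takes finitely many values, and it is locally constant in $y$ unless $t=|y_\theta|$ for some $\theta$. By dominated convergence, $f$ is continuous.

If $y_\theta=\pm1$, then $\rho(y,t)_\theta=y_\theta$ for all $t$, so $y_\theta f_\theta(y)>0$. By compactness, these quantities are bounded below by some $\eta>0$. The Poincaré–Miranda theorem then applies to $f-z$ whenever $\|z\|_\infty<\eta$. Thus the image of $f$ has nonempty interior.

By (2), $f(y)\in W_\sigma|_S$ for any $\sigma\in\{-1,1\}^S$ that agrees in sign with the nonzero coordinates of $y$. So finitely many subspaces $W_\sigma|_S$ cover the image of $f$, and one of them must be all of $\mathbb R^S$. For that $\sigma$, take $T_r=T_r(\sigma)$. ∎

*Proof of Theorem 3.1.* Lemma A.3 with $c=1$ gives $T\subseteq S$ with $\dim V(T,S\setminus T)\ge|S|$. If $H\cap S=T$, then $V_H$ contains this space, so $\operatorname{rk}(H)\ge|S|-1$. Item 1 is the case $S=\Theta$.

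If $|S|=d+2$, no hypothesis of rank at most $d$ has trace $T$ on $S$. These hypotheses therefore shatter no set of size $d+2$. A family of subsets of an $n$-set with this property has at most $\sum_{i\le d+1}\binom ni$ members (Sauer, 1972). ∎

**Lemma A.4.** *Let $U_1,\dots,U_m$ be subspaces of a vector space, each of dimension at most $d$, and write $U_I=\bigcap_{i\in I}U_i$. Suppose that*
$$\dim(U_{I_1}+\dots+U_{I_c})\ge c \tag{3}$$
*for all disjoint nonempty intervals $I_1,\dots,I_c\subseteq\{1,\dots,m\}$. Then $m\le2^d-1$.*

*Proof.* Use induction on $d$, and assume $m\ge1$. By (3) with $I_1=\{1,\dots,m\}$, some $z\ne0$ lies in every $U_i$. In particular $d\ge1$, which settles the case $d=0$.

Call a nonempty family of disjoint intervals *tight* if equality holds in (3). If an interval $J$ contains no tight family, then the spaces $U_i/\mathbb Rz$, $i\in J$, satisfy (3) and have dimension at most $d-1$. By induction, $|J|\le2^{d-1}-1$. This finishes the proof if there is no tight family at all.

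Otherwise, let $j$ be the least index such that $\{1,\dots,j\}$ contains a tight family, say of $c$ intervals. Suppose that $\{j+1,\dots,m\}$ contained a tight family of $c'$ intervals. The two sums of subspaces share $z$, so the $c+c'$ intervals together would span dimension at most $c+c'-1$. This contradicts (3). Thus neither $\{1,\dots,j-1\}$ nor $\{j+1,\dots,m\}$ contains a tight family, and $m\le2(2^{d-1}-1)+1=2^d-1$. ∎

*Proof of Theorem 3.2.* Let $U_i$ be $V_{H_i}$ modulo the constants, so that $\dim U_i\le d$. By Lemma A.4, it suffices to verify (3).

Let $I_1,\dots,I_c$ be disjoint nonempty intervals, listed from left to right, and let $b_r=\max I_r$. Put $H_{m+1}=\Theta$. Choose $\theta_1\in H_1$ and $\theta_{r+1}\in H_{b_r+1}\setminus H_{b_r}$ for $1\le r\le c$. These $c+1$ points are distinct. If $S$ is the set they form, then
$$H_i\cap S=\{\theta_1,\dots,\theta_r\}\qquad\text{for all } i\in I_r .$$

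Apply Lemma A.3 to the singletons $\{\theta_1\},\dots,\{\theta_{c+1}\}$. Each set $T$ that it provides equals $\{\theta_1,\dots,\theta_r\}$ for some $0\le r\le c+1$. If $r=0$ or $r=c+1$, then $V(T,S\setminus T)$ lies in $V_\emptyset$ or $V_\Theta$, so it contains only constants. Otherwise it lies in $V_{H_i}$ for every $i\in I_r$. These spaces span dimension at least $c+1$, and hence at least $c$ modulo constants. This proves (3).

For the last claim, take $H_i=\{1,\dots,i\}$ and $m=n-1$. ∎

*Proof of Theorem 3.3.* Let $h\ge0$ be the largest integer with $k(2\cdot4^h-1)\le n$, and put $m=2\cdot4^h-1$. Choose disjoint intervals $B_1,\dots,B_k\subseteq\Theta$ with $m$ points each. For $t$ in the grid $\{0,\dots,m\}^k$, let $H_t$ consist of the first $t_j$ points of $B_j$, for $j=1,\dots,k$. Each $H_t$ is a union of at most $k$ intervals.

The proof passes to smaller and smaller parts of the grid, whose hypotheses share more and more summaries. It uses the following terms.

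- A *box* is a subset $Q=\prod_j\{a_j,\dots,b_j\}$ of the grid. Write $V_Q=\bigcap_{t\in Q}V_{H_t}$.
- A *cut* of $Q$ is a grid point $x$ with $a_j<x_j\le b_j$ for all $j$. It divides $Q$ into $2^k$ boxes, its *cells*, according to which of the inequalities $t_j\ge x_j$ hold.
- A *stack* in $Q$ is a sequence of boxes $Q_1,\dots,Q_c\subseteq Q$, $c\ge1$, each with a cut, such that every point of $Q_r$ is smaller in all coordinates than every point of $Q_{r+1}$.
- For a subspace $W\subseteq V_Q$ and an integer $0\le\delta\le k$, the box $Q$ is *$(W,\delta)$-rich* if every stack $Q_1,\dots,Q_c$ in $Q$ has cells $C_r\subseteq Q_r$ with
$$\dim(W+V_{C_1}+\dots+V_{C_c})\ge\dim W+ck-\delta. \tag{4}$$

**(i) The whole grid is $(\{0\},0)$-rich.** Take a stack with cuts $x^1,\dots,x^c$. Let $S_r$ consist of the $x^r_j$-th point of $B_j$, for $j=1,\dots,k$. These sets are disjoint, and their union $S$ has $ck$ points. If $t\in Q_r$, then $H_t$ contains $S_1,\dots,S_{r-1}$ and misses $S_{r+1},\dots,S_c$. Its trace on $S_r$ is determined by the cell of $t$, and every subset of $S_r$ occurs as such a trace.

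Take $T_1,\dots,T_c$ from Lemma A.3, and let $C_r$ be the cell of $Q_r$ on which $H_t\cap S=T_r$. Then $V(T_r,S\setminus T_r)\subseteq V_{C_r}$, and (4) follows.

**(ii) Gaining dimensions.** Let $Q$ be $(W,\delta)$-rich, with an even number $N$ of values on each side. Apply (4) to the stack formed by $Q$ alone, cut in the middle. This gives a cell $C$ with $N/2$ values on each side. Since $W\subseteq V_Q\subseteq V_C$, it satisfies $\dim V_C\ge\dim W+k-\delta$. Choose $W'$ with
$$W\subseteq W'\subseteq V_C,\qquad \dim W'=\dim W+k-\delta .$$
Every stack in $C$ is a stack in $Q$, and the right side of (4) equals $\dim W'+ck-k$. Hence $C$ is $(W',k)$-rich.

**(iii) Reducing $\delta$.** Let $C$ be $(W',k)$-rich, with an even number of values on each side. Let $C^-$ be the product of the lower halves of its sides, and $C^+$ the product of the upper halves. Then one of $C^-$ and $C^+$ is $(W',\lfloor k/2\rfloor)$-rich.

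Suppose not. Then each $C^\pm$ contains a stack, of length $c^\pm$, for which every choice of cells adds at most $c^\pm k-\lfloor k/2\rfloor-1$ dimensions to $W'$. The concatenation of these two stacks is a stack in $C$. Every choice of its cells adds at most
$$(c^-+c^+)k-2\lfloor k/2\rfloor-2<(c^-+c^+)k-k$$
dimensions to $W'$. This contradicts the richness of $C$.

**(iv) Iteration.** Start from the whole grid, which has $2\cdot4^h$ values on each side. Perform $h$ rounds of (ii) followed by (iii), and then apply (ii) once more. The first use of (ii) gains $k$ dimensions, and each of the other $h$ uses gains $\lceil k/2\rceil$. The last cell is a single point $t$, and $\dim V_{H_t}\ge k+hk/2$.

The maximality of $h$ gives $8\cdot4^h>n/k$, that is, $2h+4>\log_2(2n/k)$. Therefore
$$\operatorname{rk}(H_t)\ge\tfrac k4(2h+4)-1>\tfrac k4\log_2(2n/k)-1 .\qquad∎$$

*Proof of Corollary 3.4.* Suppose that $d$ expectations suffice for each of $t_1<\dots<t_m$. The half-lines $(-\infty,t_i]$ divide $\mathbb R$ into $m+1$ cells. Let $\mu_1,\dots,\mu_{m+1}$ be the distributions chosen on them. Restrict the test to unions of cells and to the posteriors $\sum_ip_i\mu_i$ with all $p_i>0$. The result is a coherent and decisive test on $m+1$ points.

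The expectation of $g$ under such a mixture is $\sum_ip_iE_{\mu_i}g$, which is an expectation under $p$. So the $m$ half-lines become a chain of nontrivial hypotheses of rank at most $d$. Theorem 3.2 gives $m\le2^d-1$. Taking the union over $d$ proves the last claim. ∎

*Proof of Corollary 3.5.* In item 1, the chosen action is determined by the $|\mathcal A_H|-1$ differences in expected loss from one fixed action. Each difference is the posterior expectation of a fixed function, so $\operatorname{rk}(H)\le|\mathcal A_H|-1$. In item 2, the three expected losses are functions of $p(H)$ and the $d$ further expectations, so $\operatorname{rk}(H)\le d+1$. In both cases, apply item 1 of Theorem 3.1. ∎

*Proof of Theorem 4.2.* Put $D=\lceil\log_2n\rceil$, and give $\Theta$ depth 0. Every node has depth at most $D$. Since $\alpha\le1/2$, every kept node that is not a singleton has a kept half. Hence $R(p)$ meets a node if and only if that node is kept. In particular $R(p)\ne\emptyset$, so the test is coherent. Each $\theta\in R(p)$ has $p(\theta)\ge\alpha^D$, so the test is decisive with $\epsilon=\alpha^D$.

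The verdicts on $\emptyset$ and $\Theta$ are constant. For any other $H$, call a node *mixed* if it meets both $H$ and $H^c$, and list the probability of the left half of each mixed node. Ancestors of mixed nodes are mixed. Working down from $p(\Theta)=1$, the list therefore determines the probabilities of both halves of every mixed node, and whether each half is kept. The unmixed halves of mixed nodes partition $\Theta$, and each lies inside $H$ or inside $H^c$. So the list determines whether $R(p)$ meets $H$ and whether it meets $H^c$, which gives the verdict.

It remains to count the mixed nodes. There are $n-1$ nodes that are not singletons, which proves item 1. A mixed node has depth $j<D$ and contains a pair $\{i,i+1\}$ with exactly one point in $H$. Nodes of equal depth are disjoint. A one-sided hypothesis has only one such pair, which proves item 2.

A union of at most $k$ intervals has at most $2k$ such pairs, so there are at most $\min(2^j,2k)$ mixed nodes of depth $j$. The depths with $2^j\le2k$ contribute less than $4k$ in total. The other depths satisfy $2k<2^j<n$, and there are at most $\log_2(n/k)$ of them. The total is at most $4k+2k\log_2(n/k)\le4k\log_2(2n/k)$. ∎

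*Proof of Theorem 4.4.* Let $\emptyset\ne H\ne\Theta$. Write $r_{\rm acc}$, $r_{\rm rej}$ and $r_j$ for the posterior expected losses of accepting, rejecting and citing $j$. Then
$$r_j=r_{\rm acc}+\gamma(\alpha-p(j))\quad(j\notin H),\qquad r_j=r_{\rm rej}+\gamma(\alpha-p(j))\quad(j\in H).$$

Suppose that $R(p)\subseteq H$. For every $j\notin H$ we have $p(j)<\alpha$, so $r_j>r_{\rm acc}$. Moreover,
$$r_{\rm rej}-r_{\rm acc}=|H^c|-n\,p(H^c)>|H^c|(1-n\alpha)\ge\gamma .$$
Hence $r_j>r_{\rm rej}-\gamma>r_{\rm acc}$ for $j\in H$ as well, and accepting is the only Bayes action. Exchanging $H$ and $H^c$ shows that rejecting is the only Bayes action when $R(p)\subseteq H^c$.

In the remaining case, $R(p)$ contains some $i\in H$ and some $j\notin H$. Then $r_i\le r_{\rm rej}$ and $r_j\le r_{\rm acc}$. An undecided action is therefore optimal, and the rule for ties selects one. ∎
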